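# Distortion of Contrastive Representations under Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nasty noise of rate $\eta$, a contrastive learner can keep its triplet error near $2\eta$ in any output dimension. This work asks how far the learned representation itself can be moved. Suppose the data fill a convex body in $\mathbb R^d$, $d\ge2$, and are embedded in $\mathbb R^D$ by empirical risk minimization. The worst-case distortion of the learned distances is shown to be $\Theta(\eta^{1/k})$ for an explicit integer $k$. It equals $1$ for $D<d(d+3)/2$ and then grows in steps, at thresholds that count spherical harmonics. The worst-case error in the positions of the points is $\Theta(\eta)$ for $D=d$ and $\Theta(\eta^{1/(2k)})$ for $D>d$. The upper bounds follow from a sharp stability theorem for measurable maps that preserve most distance comparisons.

## 1 Preliminaries

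A contrastive example $(x,y^+,z^-)$ states that the anchor $x$ is closer to $y$ than to $z$. From such examples a learner builds a representation $f$ with values in $\mathbb R^D$. Zhao [1], building on [2, 3], bounds the number of examples needed to reach triplet error $2\eta+\Delta$ under nasty noise, and remarks that the noise makes the learner pick up spurious features. We determine how large these features can be. Unlike the triplet error, the answer depends strongly on $D$.

The closest earlier work concerns ordinal embedding. An embedding of a dense point set that satisfies all comparisons is close to a similarity [4, 5, 6]. Those results allow no wrong comparison and take $D=d$. The recovery bounds of [7] allow noise, provided it is independent and follows a known link function. Output dimensions that are too small are studied in [8]. Here the wrong comparisons are arbitrary, and the sharp exponent is found for every $D\ge d$.

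### 1.1 The geometric model

Let $2\le d\le D$. Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\mu$ be a probability measure on $K$ whose density lies between two positive constants. All norms are Euclidean. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K,\mu,D$. Thus the results concern fixed dimensions and small noise.

**Definition 1.1 (Error, distortion, misalignment).** A map $f$ *violates* $(x,y^+,z^-)$ if $|f(x)-f(y)|\ge|f(x)-f(z)|$. For independent $x,y,z\sim\nu$, put

$$\operatorname{err}_\nu(f)=\Pr\big[f\text{ violates }(x,y^+,z^-)\ \big|\ |x-y|<|x-z|\big],$$

$$\operatorname{dis}_\nu(f)=\inf_{\lambda>0}\mathbb E\min\big\{1,\ \big|\lambda|f(x)-f(y)|-|x-y|\big|\big\},$$

$$\operatorname{mis}_\nu(f)=\inf_{\lambda>0,\,T}\mathbb E\min\{1,\ |\lambda f(x)-T(x)|\},$$

where $T$ ranges over the isometric embeddings $\mathbb R^d\to\mathbb R^D$.

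All three quantities are unchanged when $f$ is composed with a similarity of $\mathbb R^D$. For each $\lambda$ and $T$, the expectation defining $\operatorname{dis}$ is at most twice the one defining $\operatorname{mis}$. Since $d\ge2$, we also have

$$\text{for every }x\in K,\text{ the variable }|x-y|^2,\ y\sim\mu,\text{ has density at most }C.\tag{1}$$

### 1.2 Learning with nasty noise

**Definition 1.2 (Dataset).** A dataset is a set $V\subset K$ of $N\ge2$ points. A subscript $V$ refers to the uniform measure on $V$. The *resolution* $w(V)$ is the infimum of $\int|x-\pi(x)|\,d\mu$ over the maps $\pi:K\to V$ that push $\mu$ to this measure.

If $V$ is drawn i.i.d. from $\mu$, then $w(V)\to0$ almost surely. To see this, cut $K$ into small cells. By the law of large numbers, all but a vanishing part of the mass can be moved within its own cell.

**Definition 1.3 (Nasty noise [1, 2]).** A clean sample consists of $n$ independent examples, uniform among the $(x,y^+,z^-)\in V^3$ with $|x-y|<|x-z|$. An adversary inspects it and replaces $m$ examples of its choice by arbitrary ones, where $m$ has law $\mathbf{Bin}(n,\eta)$. The learner receives the resulting sample $S$, and sees only the names of the points. An *empirical risk minimizer* (ERM) is a map $f:V\to\mathbb R^D$ that violates as few examples of $S$ as possible.

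### 1.3 Dimension thresholds

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$. These spaces are orthogonal in $L^2(\sigma)$. The sum $\mathcal H_0\oplus\dots\oplus\mathcal H_j$ consists of the restrictions to the sphere of all polynomials of degree at most $j$. Its dimension is

$$D_j=\binom{d+j-1}{j}+\binom{d+j-2}{j-1}.$$

In particular $D_1=d+1$ and $D_2=d(d+3)/2$.

**Definition 1.4.** Let $k$ be the least positive integer with $D<D_{k+1}$. Put $\alpha=1$ if $D=d$, and $\alpha=1/(2k)$ otherwise.

Theorems 2.2 and 3.8 give the following worst-case orders for an ERM, once $N$ and $n$ are large.

| Output dimension | Distortion | Misalignment |
|---|---|---|
| $D=d$ | $\eta$ | $\eta$ |
| $d<D<D_2$ | $\eta$ | $\eta^{1/2}$ |
| $D_k\le D<D_{k+1}$, $k\ge2$ | $\eta^{1/k}$ | $\eta^{1/(2k)}$ |

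For planar data, the output dimensions $2,3,5,7$ give misalignment $\eta,\eta^{1/2},\eta^{1/4},\eta^{1/6}$. The assumption $d\ge2$ is necessary, since bending an interval into a half circle preserves every comparison.

### 1.4 Two standard tools

**Lemma 1.5.** If $n\ge C\Delta^{-2}(ND+\log\frac1\delta)$, then with probability at least $1-\delta/2$, every $f:V\to\mathbb R^D$ violates a fraction of the clean sample that is within $\Delta$ of $\operatorname{err}_V(f)$.

This is VC uniform convergence with the dimension bound $O(ND)$ of [3]. That bound counts sign patterns of quadratic polynomials in $ND$ variables. It covers ties as well, after a small constant is added to each polynomial.

Write $\nabla_h\psi(u)=\psi(u+h)-\psi(u)$.

**Lemma 1.6 (Whitney's inequality in $L^{1/3}$; [9], [10, Ch. 12]).** Let $\psi$ be bounded and measurable on a bounded interval $J$, and let $r\ge1$. There is a polynomial $p$ of degree less than $r$ such that

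$$\int_J|\psi-p|^{1/3}\le C_r\sup_{h>0}\int_{\{u:\ u,\,u+rh\in J\}}|\nabla_h^r\psi(u)|^{1/3}\,du.$$

## 2 Lower Bound

### 2.1 Lower bound for a given triplet error

**Theorem 2.1.** For every sufficiently small $\epsilon>0$ there is a smooth $f:K\to\mathbb R^D$ with

$$\operatorname{err}_\mu(f)\le\epsilon,\qquad\operatorname{dis}_\mu(f)\ge c\,\epsilon^{1/k},\qquad\operatorname{mis}_\mu(f)\ge c\,\epsilon^{\alpha}.$$

*Proof.* Let $t>0$ be small. Write $r=|x-y|$ and $G=|f(x)-f(y)|^2$. We construct $f$, bounded and Lipschitz uniformly in $t$, such that

$$G=\psi(r^2)+O(t^{2k})\qquad\text{and}\qquad G=r^2+t^2J(x,y)+O(t^4).\tag{2}$$

Here $\psi'\ge1/2$ on $[0,\operatorname{diam}(K)^2]$, and $J$ is a fixed polynomial that is not a constant multiple of $r^2$.

**Construction for $k=1$.** If $D=d$, take $f(x)=((1+t^2)x_1,x_2,\dots,x_d)$. If $D>d$, take $f(x)=(x,t|x|^2,0,\dots,0)$. Both satisfy (2) with $\psi(u)=u$.

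**Construction for $k\ge2$.** We truncate a classical embedding into Hilbert space [11]. Define $F(x)\in L^2(\sigma)$ by

$$F(x)(\omega)=\frac{\sqrt d}{t}\big(\cos(t\langle x,\omega\rangle)+\sin(t\langle x,\omega\rangle)-1\big).$$

Since $\sigma$ is symmetric, $\|F(x)-F(y)\|^2=\psi(r^2)$, where

$$\psi(u)=\frac{2d}{t^2}\int\big(1-\cos(t\sqrt u\,\omega_1)\big)\,d\sigma=u-\frac{t^2u^2}{4(d+2)}+O(t^4).$$

The same power series gives $\psi'=1+O(t^2)$.

Let $f(x)$ be the orthogonal projection of $F(x)$ onto $\mathcal H_0\oplus\dots\oplus\mathcal H_k$, which has dimension $D_k\le D$. The Taylor polynomial of $F(x)$ of degree $k$ in $\omega$ lies in this space, so $\|F(x)-f(x)\|=O(t^k)$. Pythagoras' theorem now gives (2).

**Triplet error.** By (2), a violated example has $0<|x-z|^2-|x-y|^2\le Ct^{2k}$. By (1), $\operatorname{err}_\mu(f)\le Ct^{2k}$. Choose $t$ to make this bound equal to $\epsilon$.

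**Distortion.** Since $G\to r^2$ uniformly as $t\to0$, every $\lambda\notin[1/2,2]$ gives an expectation of at least $c$. For $\lambda\in[1/2,2]$, the integrand is at least

$$c\,|\lambda^2G-r^2|=c\,\big|(\lambda^2-1)r^2+\lambda^2t^2J+O(t^4)\big|.$$

The mean of this is at least $ct^2$, because $J$ and $r^2$ are linearly independent.

**Misalignment.** For $D=d$, use $\operatorname{mis}\ge\operatorname{dis}/2$. For $D>d$ there are a unit vector $e$ and a fixed nonzero quadratic form $Q$ with $\langle f(x),e\rangle=tQ(x)+O(t^2)$. When $k=1$, take the $(d+1)$-st coordinate vector. When $k\ge2$, take the normalized harmonic $\omega_1\omega_2$.

If the expectation for $(\lambda,T)$ is below a small constant, then $\lambda\in[1/2,2]$ and $|T|\le C$ on $K$. Truncation at $1$ then costs only a constant factor. Finally, $\langle\lambda f-T,e\rangle$ equals $\lambda tQ+O(t^2)$ plus an affine function, so its $L^1(\mu)$ norm is at least $ct$. ∎

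### 2.2 Lower bound under nasty noise

Relabeling the examples according to the map of Theorem 2.1 makes that map an ERM. The next theorem says more: the adversary can make *every* ERM distorted. Its proof uses Theorem 3.8, which does not depend on this section.

**Theorem 2.2.** For every sufficiently small $\eta>0$ there is $A_\eta$ with the following property. Let $V$ consist of $N\ge A_\eta$ independent points from $\mu$, and let $n\ge A_\eta N$. A nasty adversary that only flips labels can ensure that, with probability at least $0.9$, every ERM $f:V\to\mathbb R^D$ has zero training error and

$$\operatorname{dis}_V(f)\ge c\,\eta^{1/k},\qquad\operatorname{mis}_V(f)\ge c\,\eta^\alpha.$$

*Proof.* Let $f_0$ be the map of Theorem 2.1 with $\epsilon=\eta/4$. We alter it slightly so that its image fills a $D$-dimensional cube. This leaves the learner no spare dimension.

**The planted map.** Take a cube $Q\supset f_0(K)$ in $\mathbb R^D$ and partition it into cubes $Q_i$ of diameter at most $\eta^2$. Choose $Z\subset K$ with $\mu(Z)=\eta^2$ and split it into parts $Z_i$ of positive measure, one for each $Q_i$. The sets

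$$K_i=Z_i\cup\big(f_0^{-1}(Q_i)\setminus Z\big)$$

partition $K$. Any two atomless Borel probability measures on standard Borel spaces are isomorphic [12, Thm. 17.41]. So there is a measurable $g:K\to Q$, injective outside a null set, that carries $\mu|_{K_i}$ to a multiple of Lebesgue measure on $Q_i$.

The density of $g_*\mu$ on $Q$ lies between two positive constants depending on $\eta$. Outside $Z$ we have $|g-f_0|\le\eta^2$. The triplet error estimate in the previous proof therefore gives $\operatorname{err}_\mu(g)\le\eta/4+C\eta^2\le\eta/2$.

Fix $\theta>0$. For large $N$, the law of large numbers shows that the following hold with probability at least $0.95$:

- $\operatorname{err}_V(g)\le\eta$ and $|V\cap Z|\le2\eta^2N$.
- $w(V)\le\eta^2$, and $g(V)$ has resolution at most $\theta$ with respect to $g_*\mu$.
- $g$ is injective on $V$, and neither $V$ nor $g(V)$ has a tied comparison with $y\ne z$.

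**The adversary.** The adversary relabels every example according to $g$. The number of flips has law $\mathbf{Bin}(n,\operatorname{err}_V(g))$. It brings the number of replacements up to $\mathbf{Bin}(n,\eta)$ by replacing randomly chosen further examples with themselves.

The learner now holds a clean sample for the dataset $g(V)\subset Q$. Apply Theorem 3.8 to $(Q,g_*\mu)$, with both dimensions equal to $D$, noise rate $0$ and $\Delta=\theta$. Choose $\theta$ small and $A_\eta$ large. Then, with probability at least $0.95$, every ERM $f$ has a similar copy $\tilde f$ with $\mathbb E_V\min\{1,|\tilde f-g|\}\le\eta^2$. It follows that $\mathbb E_V\min\{1,|\tilde f-f_0|\}\le4\eta^2$.

**Comparison with $f_0$.** Take $\pi$ as in Definition 1.2, with cost at most $2\eta^2$. Since $f_0$ is Lipschitz,

$$\int\min\{1,|\tilde f\circ\pi-f_0|\}\,d\mu\le C\eta^2.\tag{3}$$

Consider the expectation defining $\operatorname{dis}_V(\tilde f)$ or $\operatorname{mis}_V(\tilde f)$, for any $\lambda$ and $T$. Passing to $\mu$ and $\tilde f\circ\pi$ changes it by at most $4\eta^2$. If it is below a small constant, then $\lambda\le2$, by (3) and because $f_0$ nearly preserves distances. In that case, replacing $\tilde f\circ\pi$ by $f_0$ changes it by at most $C\eta^2$. Since $\eta^2$ is of smaller order than $\eta^{1/k}$ and $\eta^\alpha$, Theorem 2.1 gives both bounds. ∎

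## 3 Upper Bound

### 3.1 Upper bound for a given triplet error

Write $f=(f_\parallel,f_\perp)\in\mathbb R^d\times\mathbb R^{D-d}$, and put

$$\Gamma(x)=|f_\parallel(x)-x|+|f_\perp(x)|^2.$$

The first term is the error in the true features. The second is the energy of the spurious ones.

**Theorem 3.1 (Stability).** Let $\epsilon>0$, and let $f:K\to\mathbb R^D$ be measurable with $\operatorname{err}_\mu(f)\le\epsilon$. After composing $f$ with a suitable similarity of $\mathbb R^D$,

$$\int\min\{1,\Gamma\}\,d\mu\le C\epsilon^{1/k}.$$

Moreover, $\operatorname{dis}_\mu(f)\le C\epsilon^{1/k}$ and $\operatorname{mis}_\mu(f)\le C\epsilon^\alpha$.

*Proof.* Put $G(x,y)=|f(x)-f(y)|^2$. We first show that $G$ is a polynomial in $|x-y|^2$ up to an error of order $\epsilon$. A dimension count then bounds the nonlinear coefficients by $C\epsilon^{1/k}$. This locates $f$ on one ball, and trilateration carries the estimate to all of $K$.

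We may assume that $\epsilon$ is small. After translating and rescaling $K$, we may also assume $B(0,5)\subset K$. Let $B_0$ be the closed unit ball. From now on, integrals use Lebesgue measure.

Call $(x,y,z)\in K^3$ *wrong* if $|x-y|<|x-z|$ and $G(x,y)\ge G(x,z)$. Let $b(x)$ be the total $2d$-dimensional volume of the wrong triples that have $x$ in the first, second or third position. Then $\int_Kb\le C\epsilon$.

**Normalization.**

**Claim 3.2.** There are constants $\kappa\in(0,1/2)$ and $M$ with the following property. If $|f|\le1$ on a fraction at least $1-\kappa$ of $B_0$, then $\operatorname{vol}\{x\in K:|f(x)|>M\}\le C\epsilon$.

*Proof.* Let $K_j=K\cap2^jB_0$. For $x\in K_{j+1}$, put

$$W_x=\{(y,z)\in K_j^2:|y-x|<|y-z|\}.$$

This set has positive volume. For $x=0$ this is clear. Otherwise take $y$ near $x/2$ and $z$ near a small negative multiple of $x$. The volume is lower semicontinuous in $x$, so it is at least $c$ on $K_{j+1}$.

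Suppose $|f|\le3^j$ on a fraction $1-\kappa$ of $K_j$, with $\kappa$ small, and suppose $|f(x)|>3^{j+1}$. Then $(y,x,z)$ is wrong for at least half of $W_x$, so $b(x)\ge c$. Such points $x$ have total volume at most $C\epsilon$, which is less than a fraction $\kappa$ of $K_{j+1}$. Induction reaches $K$ in a bounded number of steps. ∎

Let $\rho$ be the infimum of the radii of the balls in $\mathbb R^D$ whose preimage contains a fraction $1-\kappa$ of $B_0$. If $\rho=0$, three random points of $B_0$ have the same image with probability at least $1/8$. This is impossible for small $\epsilon$. Scale $f$ so that $\rho=1/2$, and translate it so that Claim 3.2 applies. For every $x$, a fraction at least $\kappa$ of the points $y\in B_0$ then satisfy $|f(x)-f(y)|>1/4$.

Redefine $f$ to be $0$ wherever $|f|>M$. This changes the error, and the integral to be bounded, by $O(\epsilon)$. Now $f$ is bounded, and for a constant $c_1>0$,

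$$\operatorname{vol}\{(x,y)\in B_0^2:G(x,y)\ge1/16\}\ge c_1.\tag{4}$$

Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $2D+2$, and put $R=D+2+\dim\Pi$. Fix disjoint closed balls $B_1,\dots,B_{R+1}\subset B(0,1/2)$. Fix $r_0\in(0,1/10)$ so small that these balls are at least $2r_0$ apart, and that the set

$$\Omega=\{(x,y)\in B_0^2:\ 2r_0\le|x-y|\le2-2r_0\}$$

omits volume at most $c_1/2$ from $B_0^2$.

Write $[H]=\int|H|^{1/3}$, which is subadditive in $H$. Call $H$ *negligible* on a domain if $[H]\le C\epsilon^{1/3}$ there. The exponent $1/3$ lets us keep errors linear in $\epsilon$ without assuming any regularity of $f$.

**The learned distance is nearly radial.**

**Claim 3.3.** There is a measurable $g:[0,2]\to[0,C]$ such that $G(x,y)-g(|x-y|)$ is negligible on $\{(x,y)\in B_0^2:|x-y|\ge r_0\}$.

*Proof.* Fix $x$ with $|x|\le3$, and let $y$ be uniform in $B(x,2)$. Put $U=(|x-y|/2)^d$ and $Y=G(x,y)$, and let $(U',Y')$ be an independent copy. Let $W$ be the conditional probability, given $(Y,U)$, that $(Y',U')$ precedes $(Y,U)$ lexicographically.

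Both $U$ and $W$ are uniform on $[0,1]$. Almost surely $Y=\chi_x(W)$, where $\chi_x$ is the quantile function of $Y$. Also $U-W\le\Pr[U'<U,\ Y'>Y\mid Y,U]$. As in the Diaconis–Graham inequality [13], this gives

$$\mathbb E|U-W|=2\,\mathbb E(U-W)_+\le Cb(x).$$

Put $\chi^*(u)=\sup_{v\ne u}|\chi_x(v)-\chi_x(u)|/|v-u|$. Since $\chi_x$ is monotone and bounded, the weak-type Hardy–Littlewood inequality gives $\Pr[\chi^*(U)>s]\le C/s$. Hence $\mathbb E\,\chi^*(U)^{1/2}\le C$. By Hölder's inequality,

$$\mathbb E|Y-\chi_x(U)|^{1/3}\le\big(\mathbb E|U-W|\big)^{1/3}\big(\mathbb E\,\chi^*(U)^{1/2}\big)^{2/3}\le Cb(x)^{1/3}.$$

Set $g_x(r)=\chi_x((r/2)^d)$ and integrate over $x$. We find that

$$G(x,y)-g_x(|x-y|)\ \text{ is negligible on }\{|x|\le3,\ |x-y|\le2\}.\tag{5}$$

It remains to remove the dependence on the anchor. Since $G$ is symmetric, (5) shows that $g_x(r)-g_{x+r\omega}(r)$ is negligible on $B_0\times[r_0,2]\times\mathbb S^{d-1}$. Apply this at $(x,\omega)$ and at $(x',\omega')$, where $x'=x+r(\omega-\omega')\in B_0$, so that $x+r\omega=x'+r\omega'$.

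For independent uniform $\omega,\omega'$, the vector $\omega-\omega'$ has density proportional to $|z|^{-1}(4-|z|^2)^{(d-3)/2}$ on $|z|<2$. This is bounded below on $|z|\le1$. Thus $g_x(r)-g_{x'}(r)$ is negligible on

$$\{(x,x')\in B_0^2:|x-x'|\le r_0\}\times[r_0,2].$$

To drop the condition $|x-x'|\le r_0$, cut the segment from $x$ to $x'$ into $L=\lceil2/r_0\rceil$ equal pieces. The map from $(x,x')$ to the endpoints of any one piece is linear with determinant $L^{-d}$, so the bounds for the pieces can be added. By Fubini's theorem, there is an $x'$ for which $g_x(r)-g_{x'}(r)$ is negligible on $B_0\times[r_0,2]$. Take $g=g_{x'}$ and use (5). ∎

**The radial profile is nearly a polynomial.** The next observation will be used twice.

**Claim 3.4.** For $1\le i,j\le q$, let $H_{ij}$ be a bounded measurable complex function on $X_i\times Y_j$, where these sets have finite volume. Suppose $\det(H_{ij}(x_i,y_j))=0$ for all choices of $x_i\in X_i$ and $y_j\in Y_j$. If $[H_{ij}]\le\beta$ for all $i\ne j$, then $[H_{jj}]\le q!\,\beta$ for some $j$.

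*Proof.* Expand the determinant, isolate the diagonal term, take cube roots of absolute values and integrate. Each variable occurs once in each term, so

$$\prod_i[H_{ii}]\le\sum_{\pi\ne\mathrm{id}}\prod_i[H_{i\pi(i)}].$$

If $a=\min_i[H_{ii}]$ exceeds $\beta$, division by the left side gives $1\le q!\,\beta/a$. ∎

**Claim 3.5.** There is a polynomial $p$ of degree at most $D+1$, with coefficients bounded by $C$, such that $G(x,y)-p(|x-y|^2)$ is negligible on $\Omega$.

*Proof.* Put $\psi(u)=g(\sqrt u)$, $q=D+3$ and $\zeta=e^{2\pi\sqrt{-1}/q}$. Write $x=(x',x'')\in\mathbb C\times\mathbb R^{d-2}$, and let $\Theta x=(\zeta x',x'')$.

Consider the circles about $0$ in $\mathbb C\times\{0\}$ of radii $1-3r_0/2$ and $1-r_0/4$. Let $X$ and $Y$ be their open $r_0/10$-neighborhoods. These sets lie in $B_0$, are invariant under $\Theta$, and are more than $r_0$ apart. On $X\times Y$ define

$$H_{ij}(x,y)=\frac1q\sum_{a,a'=0}^{q-1}\zeta^{-ia+ja'}G(\Theta^ax,\Theta^{a'}y),\qquad\Phi_j(x,y)=\sum_{a=0}^{q-1}\zeta^{ja}\psi(|x-\Theta^ay|^2).$$

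The kernel $G(x,y)=|f(x)|^2+|f(y)|^2-2\langle f(x),f(y)\rangle$ is a sum of $D+2$ products of a function of $x$ and a function of $y$. Hence every matrix $(H_{ij}(x_i,y_j))$ has rank less than $q$. By Claim 3.3, $H_{ij}$ is negligible for $i\ne j$, and so is $H_{jj}-\Phi_j$. Claim 3.4 therefore gives a $j$ for which $\Phi_j$ is negligible.

We treat $\Phi_j\approx0$ by the classical differencing method for linear functional equations [14]. We have $|x-\Theta^ay|^2=\ell_a(\Lambda(x,y))$, where

$$\Lambda(x,y)=\big(|x'|^2+|y'|^2+|x''-y''|^2,\ 2x'\overline{y'}\big)\in\mathbb R\times\mathbb C,\qquad\ell_a(A,\xi)=A-\operatorname{Re}(\zeta^{-a}\xi).$$

Fix $u_0\in I=[4r_0^2,(2-2r_0)^2]$. Choose $x_0,y_0$ on the two circles with $|x_0-y_0|^2=u_0$. The radii are positive and distinct, so $\Lambda$ is a submersion at $(x_0,y_0)$. Consequently $\sum_a\zeta^{ja}\psi\circ\ell_a$ is negligible on a fixed ball about $\Lambda(x_0,y_0)$.

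No two of the forms $\ell_a$ are proportional. For $1\le a<q$, choose $e_a$ with $\ell_a(e_a)=0$ and $\ell_0(e_a)=1$. Take successive differences of the sum, with steps $he_1,\dots,he_{q-1}$. This removes every term with $a\ne0$ and leaves $(\nabla_h^{q-1}\psi)\circ\ell_0$.

So there is $\gamma>0$, independent of $f$, such that $\nabla_h^{q-1}\psi$ is negligible on $(u_0-\gamma,u_0+\gamma)$, uniformly for $0<h\le2\gamma$. By Lemma 1.6, on this interval $\psi$ differs negligibly from a polynomial of degree at most $q-2=D+1$.

A fixed finite chain of overlapping intervals of this kind covers $I$. A polynomial of bounded degree that is negligible on a fixed interval has coefficients $O(\epsilon)$. Hence a single polynomial $p$ serves on all of $I$. Its coefficients are bounded because $\psi$ is bounded. Now use (1) and Claim 3.3. ∎

**The polynomial is nearly linear.** This step produces the exponent. Put $\tau=\epsilon^{1/k}$, and write $p(u)=\sum_jp_ju^j$.

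**Claim 3.6.** We have $|p_j|\le C\tau$ for all $j\ne1$. After composing $f$ with a similarity, $f$ is still bounded by a constant, and $\int_B\Gamma^{1/3}\le C\tau^{1/3}$ for some $B\in\{B_1,\dots,B_{R+1}\}$.

*Proof.* The kernel $E(x,y)=G(x,y)-p(|x-y|^2)$ has rank at most $R$, and it is negligible on $B_i\times B_j$ for $i\ne j$. By Claim 3.4, it is negligible on $B\times B$ for one of these balls $B$.

Choose $R+1$ interior points of $B$ on which no nonzero member of $\Pi$ vanishes identically. Fix small neighborhoods of these points in $B$. By continuity, evaluation of $\Pi$ at any points $x_i$, one from each neighborhood, has a left inverse of norm at most $C$. By Markov's inequality, we can choose the $x_i$ so that each $E(x_i,\cdot)$ is negligible on $B$ and

$$|E(x_i,x_j)|\le C\epsilon\tag{6}$$

for $i\ne j$. The matrix $(E(x_i,x_j))$ is singular, so it is not strictly diagonally dominant. Its diagonal entries all equal $-p_0$. Thus $|p_0|\le C\epsilon$, and (6) also holds for $i=j$.

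For a homogeneous polynomial $P$ of degree between $1$ and $D+2$, choose weights $\lambda_i(P)$ such that

$$\sum_i\lambda_i(P)h(x_i)=(P(\partial)h)(0)\qquad\text{for all }h\in\Pi.$$

The weights sum to zero. They can be taken bounded by $C$, since only finitely many fixed $P$ will be used. Put $v_P=\sum_i\lambda_i(P)f(x_i)\in\mathbb R^D$. By (6),

$$\langle v_P,v_Q\rangle=-\frac12\sum_{i,j}\lambda_i(P)\lambda_j(Q)G(x_i,x_j)=-\frac12P(\partial_x)Q(\partial_y)\,p(|x-y|^2)\Big|_{x=y=0}+O(\epsilon).$$

The function $|z|^{2j}$ is a positive multiple of $\int\langle z,\omega\rangle^{2j}d\sigma$. So there is $a_j>0$ with $W(\partial)|z|^{2j}=a_j\int W\,d\sigma$ for every homogeneous $W$ of degree $2j$. Put $m_j=(-1)^{j+1}a_jp_j/2$. Then

$$\langle v_P,v_Q\rangle=(-1)^{\deg Q-j}\,m_j\int PQ\,d\sigma+O(\epsilon)\qquad\text{if }\deg P+\deg Q=2j.\tag{7}$$

If the sum of the degrees is odd, the inner product is $O(\epsilon)$.

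Let $\beta_j=|m_j|+\epsilon$. Then $\beta_1\le C$ and $\beta_{D+2}=\epsilon$. Formula (7) has two consequences.

First, take $P=z_1^{j-1}$ and $Q=|z|^2P$, which agree on the sphere. The Cauchy–Schwarz inequality for $v_P$ and $v_Q$ gives a constant $C_0\ge1$ with

$$\beta_j^2\le C_0\,\beta_{j-1}\beta_{j+1}\qquad(2\le j\le D+1).$$

Thus $\log\beta_j+j^2\log C_0$ is a convex sequence on $1\le j\le D+2$.

Second, let $P$ run through $|z|^2$ and orthonormal bases of $\mathcal H_1,\dots,\mathcal H_{k+1}$; note that $k+1\le D+2$. These are $D_{k+1}>D$ polynomials, orthonormal on the sphere. The Gram matrix of the vectors $v_P\in\mathbb R^D$ is singular, and it equals $\operatorname{diag}(m_{\deg P})+O(\epsilon)$. Hence $\beta_s\le C\epsilon$ for some $1\le s\le k+1$.

Convexity between $s$ and $D+2$ gives $\beta_j\le C\epsilon$ for $s\le j\le D+2$. If $s\ge2$, convexity between $1$ and $s$ gives

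$$\beta_j\le C\epsilon^{(j-1)/(s-1)}\le C\epsilon^{1/k}\qquad(2\le j\le s).$$

This proves the first assertion.

By (4) and Markov's inequality, some pair in $\Omega$ has both $G\ge1/16$ and $|E|\le C\epsilon$. Therefore $p_1\ge c$. Divide $f$ by $\sqrt{p_1}$, so that $p_1=1$ and $m_1=d$. By (7), the Gram matrix of $v_{z_1},\dots,v_{z_d}$ is the identity up to $O(\epsilon)$. After an orthogonal transformation, these vectors are within $O(\epsilon)$ of the first $d$ coordinate vectors. Translate so that $f(x_1)=(x_1,0)$. The map $f$ remains bounded.

For $y\in B$, let $e(y)=\tau+\sum_i|E(x_i,y)|$. Then $G(x_i,y)=|x_i-y|^2+O(e(y))$. Multiply by $\lambda_i(z_l)$ and sum over $i$:

$$\sum_i\lambda_i(z_l)|f(x_i)|^2-2\langle v_{z_l},f(y)\rangle=-2y_l+O(e(y)).$$

Subtract the same identity at $y=x_1$, where $e(x_1)=O(\tau)$. This gives $|f_\parallel(y)-y|\le Ce(y)$. It follows that

$$|f_\perp(y)|^2=G(x_1,y)-|f_\parallel(y)-x_1|^2\le Ce(y).$$

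Since $\int_Be^{1/3}\le C\tau^{1/3}$, the claim is proved. ∎

**From one ball to all of $K$.** The last step uses trilateration, as does [5], in a form that tolerates wrong comparisons. It also improves the $L^{1/3}$ bound to an $L^1$ bound.

**Claim 3.7.** Let $x_0\in K$ and $z_0\in\operatorname{int}K$ be distinct, with midpoint $y_0$. Suppose $\int\Gamma^{1/3}\le C\tau^{1/3}$ on fixed neighborhoods of $y_0$ and $z_0$. Then $\int\Gamma\le C'\tau$ on a neighborhood of $x_0$ in $K$. Neither this neighborhood nor $C'$ depends on $f$.

*Proof.* The function $\varphi=|y-z|^2-|y-x|^2$ vanishes at $(x_0,y_0,z_0)$, and its gradients in $y$ and in $z$ are nonzero there. Choose a small ball $Z$ about $z_0$, and then much smaller balls $X,Y$ about $x_0,y_0$. There is $s_0>0$ such that, for $x\in X$ and $0<s\le s_0$:

1. For each $y\in Y$, both $\{z\in Z:0<\varphi<s\}$ and $\{z\in Z:-s<\varphi<0\}$ have volume at least $cs$.
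2. For each $z\in Z$, the set $\{y\in Y:|\varphi|<s\}$ has volume at most $Cs$.

Let $L$ be a large constant, and call a point of $Y\cup Z$ *good* if $\Gamma\le L\tau$ there. The other points have volume at most $CL^{-1/3}$. Since $f$ is bounded, good points $y,z$ satisfy $|G(y,z)-|y-z|^2|\le C_1L\tau$.

Fix $x\in X\cap K$, and put $s=\max\{C_1L\tau,\ Lb(x)\}$. It suffices to prove $\Gamma(x)\le Cs$ and integrate, since $\int b\le C\epsilon\le C\tau$. If $s>s_0$, this holds because $\Gamma$ is bounded. So assume $s\le s_0$.

Let $Y'$ be the set of good $y\in Y$ with $|G(y,x)-|y-x|^2|\ge2s$. If this difference is positive, then $(y,x,z)$ is wrong for every good $z\in Z$ with $0<\varphi<s$. If it is negative, then $(y,z,x)$ is wrong for every good $z\in Z$ with $-s<\varphi<0$. By properties 1 and 2,

$$s/L\ \ge\ b(x)\ \ge\ cs\operatorname{vol}(Y')-CsL^{-1/3}.$$

Fix $L$ so large that at least half of $Y$ consists of good points outside $Y'$.

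For $y$ in this half, expanding $G(y,x)$ shows that

$$a(y):=|f_\parallel(x)-y|^2+|f_\perp(x)|^2-|x-y|^2=O\big(s+\sqrt\tau\,|f_\perp(x)|\big).$$

The function $a$ is affine. If an affine function is bounded by $\beta$ on half of a fixed ball, its gradient is $O(\beta)$, since otherwise that half would lie in a thin slab. The function is then $O(\beta)$ on all of $K$. Here the gradient is $2(x-f_\parallel(x))$, and $a(x)\ge|f_\perp(x)|^2$. Therefore

$$\Gamma(x)\le C\big(s+\sqrt{\tau\,\Gamma(x)}\big),$$

which gives $\Gamma(x)\le Cs$. ∎

Let $o$ be the center of $B$, and let $x_0\in K\setminus\{o\}$. The points $o+2^{-j}(x_0-o)$, $j\ge1$, are interior to $K$, and for large $j$ they are interior to $B$. Apply Claim 3.7 along this sequence, working outward with $z_0=o$. By Jensen's inequality, each conclusion supplies the next hypothesis. For $x_0=o$, one application with $y_0,z_0\in\operatorname{int}B$ is enough.

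By compactness, $\int_K\Gamma\le C\tau$. The constant is uniform in $f$ because $B$ comes from a fixed finite list. This proves the first assertion of the theorem.

For $D=d$, the bound on $\operatorname{mis}_\mu$ is immediate. For $D>d$, it follows from Jensen's inequality applied to $\min\{1,|f_\perp|\}$. Finally, if $\Gamma(x),\Gamma(y)\le1$, then

$$\big||f(x)-f(y)|-|x-y|\big|\le\frac{\big|G(x,y)-|x-y|^2\big|}{|x-y|}\le C\,\frac{\Gamma(x)+\Gamma(y)}{|x-y|}.$$

Since $\int_K|x-y|^{-1}dy\le C$ for $d\ge2$, and $\mu\{\Gamma>1\}\le C\tau$, we obtain $\operatorname{dis}_\mu(f)\le C\tau$. ∎

### 3.2 Upper bound under nasty noise

**Theorem 3.8.** Let $V\subset K$ have $N$ points and resolution $w$. Let $\eta\in[0,1]$, let $\Delta,\delta\in(0,1)$, and let

$$n\ge\frac C{\Delta^2}\Big(ND+\log\frac1\delta\Big).$$

Against any nasty adversary, the following holds with probability at least $1-\delta$. Every ERM violates at most $(\eta+\Delta)n$ examples of $S$, and every $f:V\to\mathbb R^D$ with this property satisfies

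$$\operatorname{dis}_V(f)\le C(\eta+\Delta+w)^{1/k},\qquad\operatorname{mis}_V(f)\le C(\eta+\Delta+w)^\alpha.$$

*Proof.* The triplet error is bounded as in [1, 2]. By Hoeffding's inequality, $m\le(\eta+\Delta)n$ with probability at least $1-\delta/2$. The true embedding violates at most $m$ examples of $S$, and hence so does every ERM. Any $f$ as in the statement violates at most $2(\eta+\Delta)n$ examples of the clean sample. By Lemma 1.5, $\operatorname{err}_V(f)\le2\eta+3\Delta$.

Choose $\pi$ as in Definition 1.2, with cost at most $2w$. If $(x,y,z)$ is wrong for $f\circ\pi$, then either $(\pi x,\pi y,\pi z)$ is wrong for $f$, or

$$\big||x-y|^2-|x-z|^2\big|\le C\max\{|x-\pi x|,\ |y-\pi y|,\ |z-\pi z|\}.$$

The second event has probability at most $Cw$. Indeed, it is a union of three events, one for each term of the maximum. For the first two, condition on $x,y$ and apply (1) to $z$. For the third, condition on $x,z$ and apply (1) to $y$.

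Thus $\operatorname{err}_\mu(f\circ\pi)\le C(\eta+\Delta+w)$. Apply Theorem 3.1, and use

$$\operatorname{dis}_V(f)\le\operatorname{dis}_\mu(f\circ\pi)+4w,\qquad\operatorname{mis}_V(f)\le\operatorname{mis}_\mu(f\circ\pi)+2w.\qquad∎$$

## 4 Data-dependent Output Dimension

Theorem 2.2 concerns ERM in a prescribed dimension. A learner that knows $\eta$ can avoid the loss without knowing $d$.

**Corollary 4.1.** Let the learner choose the least dimension in which some embedding violates at most $(\eta+\Delta)n$ examples of $S$, and output such an embedding $f$. If $n\ge C\Delta^{-2}(Nd+\log\frac1\delta)$, then with probability at least $1-\delta$ the chosen dimension is at most $d$, and $f$, viewed as a map into $\mathbb R^d$, satisfies

$$\operatorname{dis}_V(f)+\operatorname{mis}_V(f)\le C\big(\eta+\Delta+w(V)\big).$$

Here $C$ depends only on $K$ and $\mu$.

*Proof.* On the event of Theorem 3.8 with $D=d$, an ERM in $\mathbb R^d$ meets the threshold, so the chosen dimension is at most $d$. Pad $f$ with zero coordinates and apply that theorem, in which $k=\alpha=1$. ∎

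## References

[1] Z. Zhao. "Contrastive learning with nasty noise." arXiv:2502.17872 (2025).

[2] N. H. Bshouty, N. Eiron and E. Kushilevitz. "PAC learning with nasty noise." Theoretical Computer Science 288 (2002): 255–275.

[3] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. "Optimal sample complexity of contrastive learning." arXiv:2312.00379 (2023).

[4] M. Kleindessner and U. von Luxburg. "Uniqueness of ordinal embedding." COLT (2014): 40–67.

[5] E. Arias-Castro. "Some theory for ordinal embedding." arXiv:1501.02861 (2015).

[6] J. S. Ellenberg and L. Jain. "Convergence rates for ordinal embedding." arXiv:1904.12994 (2019).

[7] L. Jain, K. Jamieson and R. Nowak. "Finite sample prediction and recovery bounds for ordinal embedding." arXiv:1606.07081 (2016).

[8] D. Arvanitakis, V. Chatziafratis and Y. Luo. "Provable accuracy collapse in embedding-based representations under dimensionality mismatch." arXiv:2605.03346 (2026).

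[9] E. A. Storozhenko. "Approximation by algebraic polynomials of functions of class $L^p$, $0<p<1$." Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

[10] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[11] I. J. Schoenberg. "Metric spaces and completely monotone functions." Annals of Mathematics 39 (1938): 811–841.

[12] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[13] P. Diaconis and R. L. Graham. "Spearman's footrule as a measure of disarray." Journal of the Royal Statistical Society B 39 (1977): 262–268.

[14] W. H. Wilson. "On a certain general class of functional equations." American Journal of Mathematics 40 (1918): 263–282.
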